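# A SQUARE-ROOT LAW FOR INFEASIBLE INTERIOR-POINT METHODS WITH CONTROLLED GAP IN SECOND-ORDER CONE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** The classical polynomial bounds for infeasible interior-point methods assume a starting point that dominates an optimal solution. We study second-order cone optimization without this assumption. Let $N$ be the number of cones and $R$ the size of an optimal pair relative to a well-centered starting point. A full Nesterov-Todd step method with an adaptive update reduces the barrier parameter and the residuals by the factor $\exp(-L)$, $L\ge1$, in $O(\sqrt N L+\sqrt{RL})$ iterations, and both terms are attained. On every problem with an optimal pair, the method is optimal up to a factor $\sqrt N$ and logarithmic terms among Newton methods that use a common step length and reduce the gap in proportion to the residuals. Newton methods that keep the gap and its targets bounded cannot avoid the square root: on a problem with one three-dimensional cone they need $\Omega(\sqrt R)$ iterations, exponentially many in the input length. The square root also gives the exact order of our method in two broad situations. One is generic warm starts near a unique, strictly complementary solution on a curved part of the boundary. The other is all primal and dual feasible problems without an optimal pair.

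**Keywords:** Second-order Cone Optimization, Infeasible Interior-point Method, Full Nesterov-Todd Step, Lower Bound, Warm Start.

**MSC:** 90C51, 90C25, 90C60.

## 1. INTRODUCTION

Let $\mathcal L^d=\{x\in\mathbf R^d: x_1\ge\|x_{2:d}\|\}$ and $\mathcal K=\mathcal L^{n_1}\times\dots\times\mathcal L^{n_N}\subseteq\mathbf R^n$, with all $n_j\ge2$. Second-order cone optimization (SOCO) deals with the problems

$$\min\{c^Tx:\ Ax=b,\ x\in\mathcal K\},\qquad(P)$$

$$\max\{b^Ty:\ A^Ty+s=c,\ s\in\mathcal K\},\qquad(D)$$

where $A\in\mathbf R^{m\times n}$ has rank $m$. We write $x^j$ for the $j$-th block of $x$. Since $\mathcal L^2$ is a rotated quadrant, linear optimization (LO) is the case in which all $n_j=2$. We call $x^Ts$ the *gap*, and we call feasible solutions $x^*$ and $(y^*,s^*)$ with zero gap an *optimal pair*.

Infeasible interior-point methods (IIPMs) start inside $\mathcal K$ and reduce the gap and the residuals together. For LO, Kojima et al. [10] proved their convergence, and Zhang [24] and Mizuno [11] proved polynomial bounds. Roos [16] introduced an IIPM with full Newton steps. It needs $O(n)$ iterations per digit of accuracy, and he conjectured that $O(\sqrt n)$ is possible. Gu and Roos [7] refuted the estimate that was meant to give this. Zangiabadi et al. [23] carried the method over to SOCO with Nesterov-Todd (NT) steps. Kheirfam [9] used an affine-scaling feasibility direction and took the largest barrier update $\theta$ allowed by an a priori inequality. This $\theta$ is of order $1/N$, and the resulting bound is linear in $N$. Bounds of order $\sqrt N$ are known for homogeneous reformulations [4, 14, 21], which follow a different path.

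The full-step analyses take $x^0=s^0=\xi e$ and $\mu^0=\xi^2$, where $e$ is the identity of the Jordan algebra. They assume that $x^*+s^*\preceq_{\mathcal K}\xi e$. In general this cannot be checked in advance. It also excludes warm starts, and it has no meaning when there is no optimal pair, which can happen in SOCO even if (P) and (D) are both feasible.

In this paper we remove the assumption. For a starting point with $x^0\circ s^0\approx\mu^0e$, in the sense of Section 3.2, and an optimal pair, put

$$R:=\frac{(x^0)^Ts^*+(s^0)^Tx^*}{\mu^0}.\tag{1}$$

The usual assumption gives $R\le N$. The usual estimates bound each step separately, and the resulting iteration bounds grow at least linearly in $R$. We show that the true dependence is $\sqrt R$. Suppose that the residuals are to be reduced by the factor $\exp(-L)$.

1. **Upper bound** (Theorem 4.4). If an optimal pair exists, a full NT-step IIPM that does not know $R$ needs at most $1+14\sqrt{L(R+N+NL)}$ iterations. This order is attained (Proposition 5.2). For $R\le N$ and $L\ge1$ it is the order conjectured by Roos, reached here with an adaptive $\theta$.
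2. **Near-optimality on each problem** (Theorem 4.7). Consider any Newton method that uses a common primal and dual step length and reduces the gap in proportion to the residuals. On no problem with an optimal pair is it faster than ours by more than a factor $\sqrt N$ and logarithmic terms.
3. **Cold starts** (Theorem 5.1). On a problem with three variables, every Newton method that keeps the gap and its targets bounded needs $\Omega(\sqrt R)$ steps from $x^0=s^0=e$, whatever its scaling and step lengths. With $N$ cones and small integer data the lower bound becomes doubly exponential in $N$. For LO in fixed dimension, in contrast, our method depends only logarithmically on $R$.
4. **Warm starts** (Theorem 5.4). Start near the $\mu^0$-center of a fixed problem with other data $b$ and $c$, and let $\mu^0\to0$ with $L$ fixed. If the new problem has an optimal pair, our method takes either $O(\log(1/\mu^0))$ or $\Theta(1/\sqrt{\mu^0})$ iterations. The second case is generic when the old optimal pair is unique, strictly complementary and on a curved part of the boundary.
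5. **No optimal pair** (Theorem 5.5). If (P) and (D) are feasible but have no optimal pair, the solutions of the perturbed problems grow like $\nu^{-\gamma}$ for some $\gamma>0$, where $\nu$ is the relative residual. Our method then takes $\Theta(\nu^{-\gamma/2})$ iterations, and no method as in item 2 has a better order.

Earlier warm-start results give conditions under which a restart is fast [8, 22]. Tsuchiya et al. [19] analyzed the limit of IIPMs on semidefinite problems without an optimal pair. We know of no earlier matching upper and lower bounds in either setting.

Our main tool is the identity of Lemma 3.1. It is a form of the orthogonality relation used in [11, 24] to bound the iterates. We apply it to consecutive iterates, so that every short step uses up a large part of a fixed budget. Choosing the step from the computed direction is familiar from [12], and the use of one full step per iteration is due to Roos [17]. The idea of measuring a method by the number of line segments it needs comes from Allamigeon et al. [1, 2], who treat feasible methods for LO.

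Section 2 lists the facts that we quote. Section 3 states the algorithm and Section 4 analyzes it. Section 5 contains the lower bounds, and Section 6 describes their limits.

## 2. PRELIMINARIES

The Jordan product is defined blockwise by

$$x^j\circ s^j=\big((x^j)^Ts^j;\ x^j_1s^j_{2:n_j}+s^j_1x^j_{2:n_j}\big).$$

Its identity $e$ has blocks $(1;0;\dots;0)$. The $2N$ eigenvalues of $x$ are the numbers $x^j_1\pm\|x^j_{2:n_j}\|$, and $\det x$ is their product. We put $\langle x,s\rangle=2x^Ts$, so that $\|x\|_F^2=\langle x,x\rangle$ is the sum of the squared eigenvalues. Multiplication by $x$ is a symmetric operator whose norm is the largest absolute eigenvalue of $x$. Hence

$$\|x\circ s\|_F\le\tfrac12\big(\|x\|_F^2+\|s\|_F^2\big).\tag{2}$$

If $x^j,s^j\in\mathcal L^{n_j}$ are nonzero and orthogonal, the equality case of the Cauchy-Schwarz inequality gives

$$x^j=x^j_1(1;u),\qquad s^j=s^j_1(1;-u),\qquad\|u\|=1.\tag{3}$$

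The quadratic representation of $x$ is the operator $P(x)h=2x\circ(x\circ h)-x^2\circ h$.

**Lemma 2.1.** ([6, 13]) *Let $x,s\in\operatorname{int}\mathcal K$. Then $P(x)$ is symmetric, positive definite and block diagonal, and it maps $\operatorname{int}\mathcal K$ onto itself. Moreover $P(x)^{\pm1/2}=P(x^{\pm1/2})$ and $\det(P(x)^{1/2}s)=\det x\det s$. There is a unique $w\in\operatorname{int}\mathcal K$, the NT-scaling point, with $x=P(w)s$.*

**Lemma 2.2.** (Proposition 21 and Lemma 30 in [18], Proposition 3.2.4 in [20]) *Let $x,s,u\in\operatorname{int}\mathcal K$ and $\mu>0$, and let $w$ be the NT-scaling point of $x$ and $s$.*

(i) *The vectors $P(x)^{1/2}s$ and $(P(w)^{1/2}s)^2$ have the same eigenvalues. These do not change when $(x,s)$ is replaced by $(P(u)x,P(u)^{-1}s)$.*

(ii) $\|P(x)^{1/2}s-\mu e\|_F\le\|x\circ s-\mu e\|_F$.

The next lemma is needed only in Sections 5.2 and 5.3.

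**Lemma 2.3.** ([3, 5]) *A semialgebraic family of nonempty sets $Z(\nu)$, $0<\nu\le1$, has a semialgebraic selection $z(\nu)\in Z(\nu)$. A semialgebraic function on $(0,1]$ is continuously differentiable outside a finite set, and its zero set is a finite union of points and intervals. Near $0$ it has a convergent Puiseux expansion, which may be differentiated termwise.*

## 3. THE STATEMENT OF THE ALGORITHM

### 3.1. The Perturbed Problems

Fix $(x^0,y^0,s^0)$ with $x^0,s^0\in\operatorname{int}\mathcal K$, and let $r_b=b-Ax^0$ and $r_c=c-A^Ty^0-s^0$. The perturbed problems have the data $b-\nu r_b$ and $c-\nu r_c$. Their feasible solutions form the convex set

$$\mathcal F=\{z=(x,y,s,\nu):\ Ax=b-\nu r_b,\ \ A^Ty+s=c-\nu r_c,\ \ x,s\in\mathcal K\}.$$

We call $\nu$ the *level* of $z$. The starting point $z_0=(x^0,y^0,s^0,1)$ lies in $\mathcal F$, and an optimal pair is a point of level $0$ with zero gap. Define

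$$g(z)=x^Ts,\qquad p(z)=r_c^Tx-r_b^Ty.$$

**Lemma 3.1.** *For $z,z'\in\mathcal F$ we have*

$$(x-x')^T(s-s')=-(\nu-\nu')\big(p(z)-p(z')\big),\tag{4}$$

$$x^Ts'+(x')^Ts=g(z)+g(z')+(\nu-\nu')\big(p(z)-p(z')\big).\tag{5}$$

*If $\nu'<\nu$, then*

$$p(z')\le p(z)+\frac{g(z)+g(z')}{\nu-\nu'}.\tag{6}$$

*Proof.* We have $s-s'=-(\nu-\nu')r_c-A^T(y-y')$ and $A(x-x')=-(\nu-\nu')r_b$. Multiplying the first equation by $(x-x')^T$ and using the second gives (4). Expanding the left side of (4) gives (5). The left side of (5) is nonnegative because $\mathcal K$ is self-dual, and (6) follows. □

**Lemma 3.2.** *If $\mathcal F$ contains a point of level $\nu'<1$, then it contains a point with zero gap at every level in $(\nu',1]$.*

*Proof.* A convex combination of the given point and $z_0$ is strictly feasible for both perturbed problems at that level. The conic duality theorem then applies. □

### 3.2. The Search Direction and the Barrier Update

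For $x,s\in\operatorname{int}\mathcal K$ with NT-scaling point $w$, and for $\mu>0$, put

$$v=\frac{P(w)^{-1/2}x}{\sqrt\mu}=\frac{P(w)^{1/2}s}{\sqrt\mu},\qquad\delta(x,s;\mu)=\|v^2-e\|_F,\qquad\tau=\frac1{25}.$$

If $\delta(x,s;\mu)\le\tau$, the eigenvalues of $v^2$ lie in $[0.96,1.04]$. Therefore

$$0.96\,\mu\le(x^j)^Ts^j\le1.04\,\mu,\qquad j=1,\dots,N.\tag{7}$$

Whenever the algorithm is run, we assume that the starting point is *well centered*, that is, $\delta(x^0,s^0;\mu^0)\le\tau$. This holds for $x^0=s^0=\xi e$ and $\mu^0=\xi^2$ with any $\xi>0$.

At a point of level $\nu$ we always take $\mu=\nu\mu^0$, and we scale directions by

$$d_x=\frac{P(w)^{-1/2}\Delta x}{\sqrt\mu},\qquad d_s=\frac{P(w)^{1/2}\Delta s}{\sqrt\mu}.$$

The feasibility direction is that of [9], without the factor $\theta$:

$$A\Delta^fx=\nu r_b,\qquad A^T\Delta^fy+\Delta^fs=\nu r_c,\qquad d^f_x+d^f_s=-v.\tag{8}$$

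The centering direction is the usual NT direction:

$$A\Delta^cx=0,\qquad A^T\Delta^cy+\Delta^cs=0,\qquad d^c_x+d^c_s=v^{-1}-v.\tag{9}$$

The two systems have the same coefficient matrix, which is nonsingular because $A$ has full row rank.

> **Algorithm 1: An adaptive full NT-step IIPM**
>
> **Input:** a well-centered $(x^0,y^0,s^0)$ with its parameter $\mu^0$; a final level $\bar\nu\in(0,1)$.
>
> Set $(x,y,s):=(x^0,y^0,s^0)$ and $\nu:=1$. While $\nu>\bar\nu$:
>
> 1. Solve (8) and (9) with $\mu=\nu\mu^0$.
> 2. Set $\omega:=\big(\|d_x^f\|_F^2+\|d_s^f\|_F^2\big)^{1/2}$ and $\theta:=1/(5\omega)$.
> 3. Add $\theta(\Delta^fx,\Delta^fy,\Delta^fs)+(1-\theta)(\Delta^cx,\Delta^cy,\Delta^cs)$ to $(x,y,s)$.
> 4. Set $\nu:=(1-\theta)\nu$.

We denote the iterates by $z_k$, their levels by $\nu_k$ and the updates by $\theta_k$. We write $g_k=g(z_k)$ and $p_k=p(z_k)$. The number of iterations is $I(\bar\nu)$, and

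$$L:=\ln(1/\bar\nu).$$

## 4. ANALYSIS OF THE ALGORITHM

### 4.1. Effect of One Step

This subsection does not assume that (P) or (D) is feasible.

**Lemma 4.1.** *For every $k$ we have $\theta_k\le0.21/\sqrt N$. Every point $(x,y,s,\nu)$ of the segment from $z_k$ to $z_{k+1}$ lies in $\mathcal F$ and satisfies $x,s\in\operatorname{int}\mathcal K$ and $\delta(x,s;\nu\mu^0)\le\tau$.*

*Proof.* By induction we may assume that $z_k$ has these properties. From (8) we get $\omega^2\ge\frac12\|v\|_F^2\ge0.96N$, which gives the bound on $\theta$. The vectors $d_x^c$ and $d_s^c$ are orthogonal, so

$$\big(\|d^c_x\|_F^2+\|d^c_s\|_F^2\big)^{1/2}=\|v^{-1}-v\|_F\le\frac{\tau}{\sqrt{1-\tau}}\le0.041.\tag{10}$$

Let $(d_x,d_s)=\theta(d_x^f,d_s^f)+(1-\theta)(d_x^c,d_s^c)$ be the scaled step. By (2), (10) and the triangle inequality,

$$\|d_x\circ d_s\|_F\le\tfrac12(0.2+0.041)^2\le0.03\le(1-\theta)\tau.$$

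Since $d_x+d_s=(1-\theta)v^{-1}-v$, for $\alpha\in[0,1]$ we have

$$(v+\alpha d_x)\circ(v+\alpha d_s)-(1-\alpha\theta)e=(1-\alpha)(v^2-e)+\alpha^2d_x\circ d_s.$$

The norm of the right side is at most $(1-\alpha)\tau+\alpha(1-\theta)\tau=(1-\alpha\theta)\tau$.

The point reached with step length $\alpha$ satisfies the linear equations of $\mathcal F$ at level $(1-\alpha\theta)\nu_k$. By Lemma 2.2 it satisfies $\delta\le\tau$ as long as its components $x$ and $s$ are interior. By Lemma 2.1, $\det x\det s$ then stays bounded away from zero. Hence there is no first $\alpha\in(0,1]$ at which $x$ or $s$ reaches the boundary, and the lemma follows. □

The next lemma says that $\theta$ is small only when $p$ decreases sharply.

**Lemma 4.2.** *Let $D_k=(p_k-p_{k+1})/\mu^0+N\theta_k$. Then $\theta_kD_k\ge1/196$.*

*Proof.* By (8) and $\theta\omega=1/5$,

$$\theta^2\langle d_x^f,d_s^f\rangle=\tfrac12\theta^2\big(\|v\|_F^2-\omega^2\big)\le1.04N\theta^2-0.02.$$

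By (10) and the Cauchy-Schwarz inequality,

$$\theta(1-\theta)\big(\langle d_x^f,d_s^c\rangle+\langle d_x^c,d_s^f\rangle\big)\le0.2\cdot0.041=0.0082.$$

Since $\langle d_x^c,d_s^c\rangle=0$, adding these inequalities gives

$$d_x^Td_s=\tfrac12\langle d_x,d_s\rangle\le0.52N\theta^2-0.0059\le N\theta^2-\tfrac1{196}.$$

On the other hand, (4) applied to $z_{k+1}$ and $z_k$ reads

$$\nu_k\mu^0\,d_x^Td_s=\theta_k\nu_k(p_{k+1}-p_k).$$

The last two relations give the claim. □

**Corollary 4.3.** *For $k<l$ and $\ell=\ln(\nu_k/\nu_l)$ we have*

$$l-k\le14\Big(\ell\sum_{i=k}^{l-1}D_i\Big)^{1/2},\qquad\sum_{i=k}^{l-1}D_i\le\frac{p_k-p_l}{\mu^0}+N\ell.$$

*Proof.* We have $\sum\theta_i\le-\sum\ln(1-\theta_i)=\ell$, which gives the second inequality. For the first, sum the inequalities $1\le14\sqrt{\theta_iD_i}$ and apply the Cauchy-Schwarz inequality. □

### 4.2. Complexity Analysis

**Theorem 4.4.** *If an optimal pair exists and $R$ is given by (1), then*

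$$I(\bar\nu)\le1+14\sqrt{L\,(R+N+NL)}.$$

*Proof.* Let $z^*$ be the optimal pair and let $\nu_l>\bar\nu$. By (5) and (6),

$$R\mu^0=g_0+p_0-p(z^*),\qquad p(z^*)\le p_l+g_l/\nu_l.$$

With (7) this gives $p_0-p_l\le R\mu^0-g_0+g_l/\nu_l\le(R+N)\mu^0$. By Corollary 4.3,

$$\sum_{i=0}^{l-1}D_i\le E:=R+N+NL\tag{11}$$

and $l\le14\sqrt{LE}$. This holds for every $l$ with $\nu_l>\bar\nu$, which proves the theorem. □

For $L=\ln(\max\{2N\mu^0,\|r_b\|,\|r_c\|\}/\epsilon)$, the final gap and residuals are at most $\epsilon$. Under the assumption of [9] we have $R=e^T(x^*+s^*)/\xi\le N$. The bound then becomes $1+14\sqrt{NL(L+2)}$, in place of the bound $35NL$ of [9].

### 4.3. Comparison with Other Methods on a Given Problem

By a *Newton step* we mean a step along any direction that satisfies

$$A\Delta x=\eta(b-Ax),\qquad A^T\Delta y+\Delta s=\eta(c-A^Ty-s),\qquad s^T\Delta x+x^T\Delta s=t-x^Ts\tag{12}$$

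for some $\eta\in[0,1]$ and some *target* $t\ge0$. The primal and dual step lengths lie in $[0,1]$, and the iterates must stay in $\mathcal K$. The last equation in (12) is the trace of the linearized centering condition. It therefore holds for the NT direction and for every other direction in the Monteiro-Zhang family [18]. We impose no neighborhood of the central path.

**Lemma 4.5.** *Let $G$ be an affine function of the level. Consider a Newton step from a point of $\mathcal F$ of level $\nu$, with a common primal and dual step length. If the gap is at most $G$ at both ends of the step and $t\le G((1-\eta)\nu)$, then the gap is at most $G$ on the whole step.*

*Proof.* At step length $\alpha$ the level is $(1-\alpha)\nu+\alpha(1-\eta)\nu$, and the gap is

$$(1-\alpha)x^Ts+\alpha t+\alpha^2\Delta x^T\Delta s.$$

If $\Delta x^T\Delta s\le0$, we drop the last term and use the bounds on $x^Ts$ and $t$. Otherwise the gap is convex in $\alpha$, and the bounds at the two ends suffice. □

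A family of line segments in $\mathcal F$ *covers* an interval if every number in the interval is the level of a point on one of the segments. For $\Gamma\ge2$, let $\Lambda_\Gamma(\bar\nu)$ be the least number of segments in

$$\{z\in\mathcal F:\ g(z)\le\Gamma N\nu\mu^0\}$$

that cover $[\bar\nu,1]$.

By Lemma 4.5, a Newton method with common step lengths needs at least $\Lambda_\Gamma(\bar\nu)$ steps to reach level $\bar\nu$ if its gaps and targets are at most $\Gamma N\mu^0$ times the corresponding levels. This is what we mean by reducing the gap in proportion to the residuals. If the gaps and targets merely never exceed $g_0$, the same conclusion holds with $\Gamma=2/\bar\nu$.

One segment with small gap controls $p$ at all other points with small gap whose levels lie well inside its range.

**Lemma 4.6.** *Let $z_-,z_+\in\mathcal F$ have levels $\nu_-<\nu_+$, and let the gap be at most a constant $G$ on the segment between them. Let $h>0$, and let $z,z'\in\mathcal F$ have gaps at most $G$ and levels in $[\nu_-+h,\nu_+-h]$. Then $p(z)-p(z')\le6G/h$.*

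*Proof.* By (5), the gap at the midpoint of the segment is

$$\tfrac12\big(g(z_-)+g(z_+)\big)+\tfrac14(\nu_+-\nu_-)\big(p(z_+)-p(z_-)\big).$$

Since $\nu_+-\nu_-\ge2h$, it follows that $p(z_+)-p(z_-)\le2G/h$. By (6), $p(z)-p(z_+)\le2G/h$ and $p(z_-)-p(z')\le2G/h$. We add the three inequalities. □

**Theorem 4.7.** *If an optimal pair exists and $\Gamma\ge2$, then*

$$\Lambda_\Gamma(\bar\nu)\ \le\ I(\bar\nu)\ \le\ 104\sqrt{\Gamma N}\,\big(\Lambda_\Gamma(\bar\nu)+2L\big)\log_2\big(4(1+L+R/N)\big).$$

*Proof.* The first inequality follows from Lemma 4.1 and (7).

For the second, take a smallest cover. Divide $[\bar\nu,1]$ into at most $\Lambda_\Gamma(\bar\nu)$ intervals, each covered by a single segment, and cut these further at the powers of $1/2$. This gives at most $\Lambda_\Gamma(\bar\nu)+2L$ intervals $[\nu_-,\nu_+]$ with $\nu_+\le2\nu_-$.

Fix one of them. The gap is at most $G=\Gamma N\nu_+\mu^0$ on the corresponding part of the segment, and also at the iterates with levels in $[\nu_-,\nu_+]$. With $E$ as in (11), put

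$$J=1+\lceil\log_2(E/N)\rceil,\qquad h_i=2^{-i}(\nu_+-\nu_-).$$

Cut the interval at the points $\nu_-+h_i$ and $\nu_+-h_i$ for $1\le i\le J$. This gives $2J$ pieces. The two outer pieces have length $h_J$. Every other piece has some length $h_i$ and lies in $[\nu_-+h_i,\nu_+-h_i]$.

Suppose that $\nu_k$ and $\nu_l$ lie in the same piece, where $k<l<I(\bar\nu)$, and let $\ell=\ln(\nu_k/\nu_l)$. For an outer piece, $\ell\le h_J/\nu_-\le N/E$. Corollary 4.3, (11) and the positivity of the $D_i$ then give $l-k\le14\sqrt N$. For any other piece, $\ell\le h_i/\nu_-\le1$. Corollary 4.3 and Lemma 4.6 then give

$$l-k\le14\Big(\frac{h_i}{\nu_-}\cdot\frac{6\Gamma N\nu_+}{h_i}+N\Big)^{1/2}\le14\sqrt{13\,\Gamma N}.$$

So each piece contains at most $52\sqrt{\Gamma N}$ of the levels $\nu_0,\dots,\nu_{I(\bar\nu)-1}$. Summing over all pieces and using $J\le\log_2(4E/N)$ completes the proof. □

**Corollary 4.8.** *For an LO problem with an optimal pair, $\Lambda_2(\bar\nu)\le4^N$. Hence $I(\bar\nu)=O(\log(2+R))$ for fixed $N$ and $\bar\nu$, uniformly in the data.*

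*Proof.* In LO the points of $\mathcal F$ with zero gap form a union of $2^{2N}$ polyhedra, one for each complementarity pattern. The levels in $[\bar\nu,1]$ that occur in one polyhedron form a closed interval, which one segment in that polyhedron covers. By Lemma 3.2 these intervals cover $[\bar\nu,1]$. Now apply Theorem 4.7. □

## 5. LOWER BOUNDS

### 5.1. Cold Starts

Corollary 4.8 fails with a single curved cone. For $M>0$ and $x^1,\dots,x^N\in\mathcal L^3$, consider

$$\min\big\{x^N_1:\ \ x^1_3=M,\quad x^j_1-x^j_2=1\ \ (j\le N),\quad x^{j+1}_3=x^j_1+x^j_2\ \ (j<N)\big\}.\tag{13}$$

This problem is strictly feasible and its minimum is attained, so an optimal pair exists. For $N>1$ it is a form of Khachiyan's repeated squaring example; see [15].

**Theorem 5.1.** *Apply any sequence of Newton steps to (13), with possibly different primal and dual step lengths. Let $G$ bound all gaps and all targets.*

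(i) *Let $N=1$, $x^0=s^0=e$, $y^0=0$ and $\mu^0=1$. Then $R=M^2+1$, and halving the primal residual takes at least $M/(4\sqrt{2G})$ steps.*

(ii) *Let $N\ge3$, $M=5$ and $H=2^{2^{N-3}}$. If the eigenvalues of $x^0$ and $s^0$ lie in $[1/H,H]$ and $G\le H$, then reaching $\|b-Ax\|\le1/10$ takes at least $H^2/4$ steps.*

*Proof.* In case (i) put $H=1$. Define

$$a=x^N_1-x^N_2,\qquad\beta=s^N_1+s^N_2,\qquad\phi(x)=x_3^N/a,\qquad\psi(s)=-s_3^N/\beta.$$

The number $1-a$ is a component of the primal residual. Let $q$ have last block $(1;1;0)$ and all other blocks zero. Then $Aq=0$ and $c^Tq=1$, so $q^T(c-A^Ty-s)=1-\beta$. Each step multiplies each residual by a number in $[0,1]$. Hence $a$ and $\beta$ stay between their initial values and $1$, and both are at least $1/H$ at every iterate.

Let $x$ and $s$ be taken from any two iterates. The cone constraints give $x^N_1+x^N_2\ge a\phi^2$ and $s^N_1-s^N_2\ge\beta\psi^2$. Therefore

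$$x^Ts\ge(x^N)^Ts^N=\frac{(x^N_1+x^N_2)\beta+a(s^N_1-s^N_2)}2-a\beta\phi\psi\ge\frac{\big(\phi(x)-\psi(s)\big)^2}{2H^2}.\tag{14}$$

Consider a step from $(x,s)$ to $(x^+,s^+)$. By (12), one of the numbers $s^T\Delta x$ and $x^T\Delta s$ is at most $(t-x^Ts)/2\le G-x^Ts$. So $s^Tx^+\le G$ or $x^Ts^+\le G$. By (14), in the first case $\phi(x)$ and $\phi(x^+)$ are both within $H\sqrt{2G}$ of $\psi(s)$. In the second case they are both within this distance of $\psi(s^+)$. Thus

$$|\phi(x^+)-\phi(x)|\le2H\sqrt{2G}.\tag{15}$$

(i) The optimal pair has

$$x^*=\tfrac12(M^2+1;\ M^2-1;\ 2M),\qquad s^*=\tfrac12(M^2+1;\ 1-M^2;\ -2M),$$

so $R=M^2+1$. Here $a=1$ throughout, and halving the residual moves $\phi$ from $0$ to at least $M/2$. Now use (15).

(ii) Initially $\phi^2\le(x^N_1+x^N_2)/a\le H^2$. Suppose that $\|b-Ax\|\le1/10$. Then $x^1_3\ge4$, and by induction

$$x_3^{j+1}\ge\frac{(x_3^j)^2}{1.1}-0.1\ge\frac{(x_3^j)^2}2.$$

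Hence $\phi(x)\ge x^N_3/2\ge2^{2^{N-1}}=H^4$. By (15) the number of steps is at least $(H^4-H)/(2H)^{3/2}$. This is at least $H^2/4$ because $H\ge2$. □

Step rules like those of [10, 11] decrease the gap and aim below it, so for them $G=1$ in (i). For integer $M$ the input length is $O(\log M)$, and the number of steps is exponential in it.

We next show that both terms of Theorem 4.4 are attained, including the factor $\sqrt L$.

**Proposition 5.2.** *Algorithm 1 always takes at least $3\sqrt N L$ iterations. For all integers $d\ge1$ and $N\ge2d$ and all $M\ge1$, there is a problem with $N$ cones such that, for the start $x^0=s^0=e$, $y^0=0$, $\mu^0=1$ and for $\bar\nu=4^{-d-1}$,*

$$R=d(M^2+1)/2\qquad\text{and}\qquad I(\bar\nu)\ge\sqrt{RL}/20.$$

*Proof.* By Lemma 4.1, $-\ln(1-\theta_k)\le0.27/\sqrt N$, which gives the first claim.

For the second, take $c=0$ and $d$ independent subproblems. The $i$-th has variables $x\in\mathcal L^3$ and $u\in\mathcal L^2$ and the constraints

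$$x_1-x_2=1,\qquad x_3-M(4^i-1)u_1=M.$$

The remaining $N-2d$ cones carry no equations. There is an optimal pair with $s^*=0$, with $u=0$ and $x_1=(M^2+1)/2$ in each subproblem, and with zero in the remaining cones. This gives the stated $R$.

Fix $i$ and a level $\nu$ in the window $[4^{-i-1},4^{-i}]$. The second constraint of the $i$-th perturbed subproblem has right side $\rho(\nu)=M(1-4^i\nu)\ge0$, and its objective is $\nu(x_1+u_1)$. Feasible points satisfy

$$x_1\ge(1+x_3^2)/2\ge(1+\rho^2)/2,$$

and the optimal value is $\nu(1+\rho^2)/2$. By Lemma 4.1 and (7), the gap of this subproblem is at most $2.08\,\nu$ along every step of Algorithm 1. Weak duality therefore gives, within the window,

$$0\le x_1-\tfrac12\big(1+\rho(\nu)^2\big)\le2.08.$$

Along one step, $x_1$ and $\rho$ are affine in $\nu$. Let $\rho$ change by $\Delta\rho$ on the part of the step inside the window. Comparing the midpoint of that part with its ends gives $(\Delta\rho)^2/8\le2.08$, so $|\Delta\rho|\le4.1$.

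Across the window $\rho$ changes by $3M/4$, so at least $M/6$ steps meet the window. A step meets at most two windows, because $\theta_k\le0.21$. Hence $I(\bar\nu)\ge dM/12$. Finally $RL\le2d^2M^2\ln4$, which gives the claim. □

### 5.2. Warm Starts

The following lemma gives lower bounds for general problems.

**Lemma 5.3.** *Let $T$ be a closed interval of length $|T|$, and let $z(\nu)\in\mathcal F$ have level $\nu$ and zero gap for $\nu\in T$. Suppose that, for some $\kappa>0$,*

$$p(z(\nu))-p(z(\nu'))\ge\kappa(\nu-\nu')\qquad\text{for all }\nu>\nu'\text{ in }T.$$

*If a family of segments covers $T$ and has gap at most $G$ at the levels in $T$, then it has at least $\frac17|T|\sqrt{\kappa/G}$ members.*

*Proof.* Let one segment cover $[\nu_-,\nu_+]\subseteq T$, and put $h=(\nu_+-\nu_-)/4$. Lemma 4.6, applied to $z(\nu_+-h)$ and $z(\nu_-+h)$, gives $2h\kappa\le6G/h$. Thus $\nu_+-\nu_-\le\sqrt{48G/\kappa}$. □

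Fix an *old problem* with data $(A,\hat b,\hat c)$ that is strictly primal and dual feasible, and assume that (P) and (D) have an optimal pair. A *warm start* with parameter $\mu^0\le1$ is a feasible point of the old problem that is well centered for $\mu^0$. Then $r_b=b-\hat b$ and $r_c=c-\hat c$, so $\mathcal F$ does not depend on $\mu^0$.

Fix $\bar\nu$. We say that *the solution turns* if some subinterval of $[\bar\nu,1]$ carries a continuously differentiable curve $z(\nu)\in\mathcal F$ with zero gap and the following property: for some $j$, both $x^j(\nu)$ and $s^j(\nu)$ are nonzero, and the unit vector $u(\nu)$ in (3) is not constant. This never happens in LO.

**Theorem 5.4.** *In this setting, let $\mu^0\to0$. The constants below depend on the two problems and on $\bar\nu$.*

(i) *If the solution turns, then $I(\bar\nu)=\Theta(1/\sqrt{\mu^0})$. Moreover, every Newton method with common step lengths whose gaps and targets are at most $G$ needs $\Omega(1/\sqrt G)$ steps to reach level $\bar\nu$.*

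(ii) *If the solution does not turn, then $I(\bar\nu)=O(\log(1/\mu^0))$.*

(iii) *Suppose that the old problem has a unique optimal pair $(\bar x,\bar y,\bar s)$, that $\bar x+\bar s\in\operatorname{int}\mathcal K$, and that $\bar x^j$ and $\bar s^j$ are both nonzero for some $j$ with $n_j\ge3$. Then the solution turns unless $(b-\hat b,c-\hat c)$ lies in a proper subspace of $\mathbf R^{m+n}$ that depends only on the old problem.*

*Proof.* We first show that the points $z\in\mathcal F$ with level in $[\bar\nu,1]$ and gap at most $2N$ form a bounded set. Let $\hat z$ be a fixed strictly feasible point of the old problem, and let $z^*$ be an optimal pair. Applying (5) to $z$ and $z'=\nu\hat z+(1-\nu)z^*$, which have the same level, gives

$$\bar\nu\,(x^T\hat s+\hat x^Ts)\le g(z)+g(z').$$

The right side is bounded and $\hat x,\hat s$ are interior, so $x$ and $s$ are bounded. Then $y$ is bounded too, since $A$ has full row rank. In particular the warm starts are bounded, and $R=O(1/\mu^0)$.

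(i) The upper bound follows from Theorem 4.4. For the lower bounds, choose a small closed interval $T$ around a point where the derivative of $u$ is nonzero. By (5) and (3), there is $\kappa>0$ such that, for $\nu,\nu'\in T$,

$$\begin{aligned}(\nu-\nu')\big(p(z(\nu))-p(z(\nu'))\big)&\ge x^j(\nu)^Ts^j(\nu')\\&=\tfrac12x^j_1(\nu)\,s^j_1(\nu')\,\|u(\nu)-u(\nu')\|^2\ \ge\ \kappa(\nu-\nu')^2.\end{aligned}$$

Lemmas 4.5 and 5.3 give the bound $\Omega(1/\sqrt G)$. By Lemma 4.1, Lemma 5.3 also applies to the steps of Algorithm 1, with $G=2N\mu^0$.

(ii) By Lemmas 3.2 and 2.3 there is a semialgebraic curve $z(\nu)\in\mathcal F$ with zero gap. Removing finitely many points splits $[\bar\nu,1]$ into open intervals with two properties. On each of them the curve is continuously differentiable, and each block of $x$ and of $s$ is either identically zero or nowhere zero.

Since the solution does not turn, (3) gives

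$$x(\nu)^Ts(\nu')=0\quad\text{for all }\nu,\nu'\text{ in the same interval.}\tag{16}$$

The curve is bounded, so it has an accumulation point at each end of the interval. By (16), the segment between these two points has zero gap. Thus $\Lambda_2(\bar\nu)$ is bounded independently of $\mu^0$, and Theorem 4.7 gives the claim.

(iii) Let $U$ be the span of $\{x\in\mathcal K:x^T\bar s=0\}$, and let $W$ be the span of $\{s\in\mathcal K:\bar x^Ts=0\}$. A block in which $\bar x^i$ and $\bar s^i$ are both nonzero contributes $2$ to $\dim U+\dim W$. By strict complementarity, every other block contributes $n_i$. Hence $\dim U+\dim W\le n-1$.

Suppose that the solution does not turn, and use (16) on the interval that ends at $1$. By uniqueness, the accumulation point at that end is $(\bar x,\bar y,\bar s)$. So $x(\nu)\in U$ and $s(\nu)\in W$ on this interval. Also $\bar x\in U$ and $\bar s\in W$. From

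$$(1-\nu)r_b=A(x(\nu)-\bar x),\qquad(1-\nu)r_c=A^T(y(\nu)-\bar y)+s(\nu)-\bar s$$

we see that $(r_b,r_c)$ lies in $AU\times(A^T\mathbf R^m+W)$. This subspace has dimension at most $m+n-1$. □

In case (i), the more accurately the old problem was solved, the longer the new one takes.

### 5.3. Problems Without an Optimal Pair

We return to an arbitrary fixed well-centered start. For $z\in\mathcal F$, write

$$R(z)=\big((x^0)^Ts+(s^0)^Tx\big)/\mu^0,$$

in analogy with (1).

**Theorem 5.5.** *Suppose that $\mathcal F$ has points at every level in $(0,1]$, as is the case when (P) and (D) are feasible, and that no optimal pair exists. Then there is a rational $\gamma>0$ such that the points $z$ of level $\nu$ with zero gap satisfy $R(z)=\Theta(\nu^{-\gamma})$ as $\nu\to0$. For every fixed $\Gamma\ge2$,*

$$I(\bar\nu)=\Theta(\bar\nu^{-\gamma/2})\qquad\text{and}\qquad\Lambda_\Gamma(\bar\nu)=\Theta(\bar\nu^{-\gamma/2})\qquad\text{as }\bar\nu\to0.$$

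*The exponent and the constants may depend on the problem and the start, and the constants also on $\Gamma$.*

*Proof.* By Lemmas 3.2 and 2.3 there is a semialgebraic curve $z(\nu)\in\mathcal F$, $0<\nu\le1$, with zero gap. Put $f(\nu)=p(z(\nu))$. By (6), $f$ is nondecreasing. By (5), every point $z$ of level $\nu$ with zero gap satisfies

$$\mu^0R(z)=g_0+(1-\nu)\big(p_0-p(z)\big).\tag{17}$$

If $R(z(\nu))$ stayed bounded along a sequence $\nu\to0$, then $z(\nu)$ would have an accumulation point, and that point would be an optimal pair. Hence $f(\nu)\to-\infty$. By Lemma 2.3 there are $C>0$ and a rational $\gamma>0$ with

$$f(\nu)=-C\nu^{-\gamma}(1+o(1)),\qquad f'(\nu)=C\gamma\nu^{-\gamma-1}(1+o(1)).$$

By (6), any point $z$ of level $\nu\le1/2$ with zero gap has $f(\nu/2)\le p(z)\le f(2\nu)$. With (17) this gives $R(z)=\Theta(\nu^{-\gamma})$.

For the lower bound, apply Lemma 5.3 with $T=[\bar\nu,2\bar\nu]$, with $G=2\Gamma N\bar\nu\mu^0$, and with $\kappa$ of order $\bar\nu^{-\gamma-1}$. This gives $\Lambda_\Gamma(\bar\nu)=\Omega(\bar\nu^{-\gamma/2})$.

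For the upper bound, first let $\nu_l\ge1/2$. Then (6) and (7) give $p_l\ge f(1/4)-8N\mu^0$. By Corollary 4.3 with $k=0$, there are only finitely many such iterates.

Next let $\sigma\le1/4$, and let $\nu_k,\nu_l\in[\sigma,2\sigma]$ with $k<l$. We use (6) to compare $z_k$ with $z(3\sigma)$ and $z_l$ with $z(\sigma/2)$. Since $g_k,g_l\le4N\sigma\mu^0$, we obtain

$$p_k-p_l\le f(3\sigma)-f(\sigma/2)+12N\mu^0=O(\sigma^{-\gamma}).$$

By Corollary 4.3, the interval $[\sigma,2\sigma]$ contains the levels of $O(\sigma^{-\gamma/2})$ iterates. Summing the geometric series over $\sigma=1/4,1/8,\dots$ gives $I(\bar\nu)=O(\bar\nu^{-\gamma/2})$.

Finally, $\Lambda_\Gamma(\bar\nu)\le I(\bar\nu)$ by Lemma 4.1, so both quantities have the stated order. □

For example, consider $\min\{x_1-x_2:\ x_3=1,\ x\in\mathcal L^3\}$, whose infimum is not attained, with $x^0=s^0=e$ and $y^0=0$. The solution at level $\nu$ has $x_1=(1-\nu)/\sqrt{2\nu-\nu^2}$ and $s_1=1$. So $\gamma=1/2$, and the iteration count is $\Theta(\bar\nu^{-1/4})$.

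Together, Theorems 4.4 and 5.5 show that when (P) and (D) are feasible, $I(\bar\nu)=O(L)$ as $\bar\nu\to0$ holds if and only if an optimal pair exists.

## 6. CONCLUDING REMARKS

An adaptive full NT-step IIPM pays the square root of $R$ for a starting point that is too small. Newton methods that keep the gap under control cannot pay less in the worst case. One curved cone is enough to force this cost, and Theorems 5.4 and 5.5 show that it is not confined to specially built examples.

The upper bounds need a well-centered start, and the lower bounds need control of the gap. The lower bounds do not rule out fast methods that restart with a larger $\xi$, use a homogeneous embedding, or follow curved arcs whose chords have a large gap. What Theorem 5.1(i) does show is that a Newton method can finish that example in $k$ steps only by letting a gap or a target rise to order $R/k^2$.

Theorem 5.1 allows different primal and dual step lengths, whereas the comparisons in Theorems 4.7, 5.4 and 5.5 assume a common one. Proposition 5.2 uses a number of cones proportional to $L$. We do not know whether $\sqrt{RL}$ can be replaced by $\sqrt R$ when $N$ is fixed.
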